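# Which Random Seeds Make Full Conformal Prediction Valid?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out full conformal prediction runs a stochastic learner $N+1$ times. Sornwanee (2026) showed that permutation invariance in distribution guarantees coverage when the runs are independent, and can fail when they are not. We determine which joint laws of the seeds guarantee coverage for every such learner. In finite samples, the seeds must be independent, apart from explicit antisymmetric interactions between neighbouring runs. Asymptotically, much less is needed. For seeds that are exchangeable or take boundedly many values, coverage holds if and only if the seeds obey a law of large numbers under all weights that vary on the scale $\log N$ along the even runs and along the odd runs. For example, counting upward modulo $M$ from one random seed is asymptotically valid exactly when $M$ is odd. The proof rests on a sharp limit on how finely leave-one-out computations can depend on the position of the deleted point.

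## 1. Full conformal prediction

Let $Z=(Z_1,\dots,Z_n)$ be exchangeable, where $n=N+1\ge3$ and $Z_n$ is the test point. For $z\in\mathcal Z^n$, write
$$z^{(i)}=(z_{-i},z_i)=(z_1,\dots,z_{i-1},z_{i+1},\dots,z_n,z_i).$$
A non-conformity measure $T$ trains on its first $N$ arguments and scores the last one. It also receives a random seed.

> **Algorithm 1: Conformal p-value with seeds $\xi_1,\dots,\xi_n$**
> 1. For $i=1,\dots,n$, compute $S_i=T(Z^{(i)};\xi_i)\in\mathbb R$.
> 2. Return $P=\frac1n\sum_{i=1}^n\mathbf 1\{S_i\ge S_n\}$.

This is the procedure studied by Sornwanee (2026), oriented so that large scores are unusual. The prediction set keeps the candidate labels whose p-value exceeds $\alpha$, so its miscoverage is $\mathbb P(P\le\alpha)$.

## 2. Stochasticity

Seeds take values in a finite set $\Xi$ of size $M\ge2$. A **seeding scheme** is a law $\mu$ of $(\xi_1,\dots,\xi_n)$ with uniform marginals. The seeds are independent of the data.

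A **learner** is a measurable $T:\mathcal Z^n\times\Xi\to\mathbb R$ that is permutation invariant in distribution: for uniform $\xi$, the law of $T(z;\xi)$ is unchanged when $z_1,\dots,z_N$ are permuted. Stochastic gradient descent with uniformly drawn mini-batches is the standard example. Define
$$\mathrm{Err}_\alpha(\mu)=\sup\ \mathbb P(P\le\alpha),$$
where the supremum is over all data spaces, exchangeable data laws and learners.

The user chooses the seeds, while the learner is a black box. We therefore ask:

> *For which seeding schemes is $\mathrm{Err}_\alpha(\mu)\le\alpha$, exactly or asymptotically?*

### 2.1 Prior Works

**Sufficient Conditions.** The classical theory assumes a deterministic symmetric score (Vovk et al., 2005). Invariance in distribution appears in Barber et al. (2023) and Bian and Barber (2023). Sornwanee (2026) showed that it does not suffice for Algorithm 1 with a shared seed, and proved validity under conditional independence of the runs.

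For related procedures, Bhattacharyya et al. (2026) allow seeds from an exchangeable array, Hemerik and Goeman (2018) and Ramdas et al. (2023) construct valid tests from random permutations, and Barber and Ramdas (2026) give guarantees for Monte Carlo tests without joint exchangeability. We know of no earlier characterization of the valid seeding schemes for Algorithm 1.

**Borrowed Ideas.** Our upper bound uses Hilbert's inequality. Its multiscale structure is inspired by arguments against long-range order in low dimensions (Mermin and Wagner, 1966; Pitaevskii and Stringari, 1991). Our lower bound uses the binary tree mechanism from differential privacy (Dwork et al., 2010; Chan et al., 2011) and Gaussian sign rounding (Goemans and Williamson, 1995). It also uses the observation behind Sornwanee's counterexample: all runs except the test run have the same last training point.

## 3. Why is independence necessary in finite samples?

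**Theorem 1.** *For every seeding scheme $\mu$, the following are equivalent.*

1. *$\mathrm{Err}_\alpha(\mu)\le\alpha$ for all $\alpha\in[0,1]$.*
2. *$\mathrm{Err}_{k/n}(\mu)\le k/n$ for some $k\in\{1,\dots,N\}$.*
3. *There are functions $h_i$ with $h_i(s,t)=-h_i(t,s)$ and $\sum_t h_i(s,t)=0$ such that*
$$\mu(s_1,\dots,s_n)=M^{-n}\Big(1+\sum_{i=1}^{N-1}h_i(s_i,s_{i+1})\Big).\tag{1}$$

The proof is in Appendix A. Under (1), the test seed is independent of all the others, and seeds with pairwise non-adjacent indices are mutually independent. Thus exchangeable seeds are valid only if they are independent. Moreover, every valid scheme needs at least $(n/2)\log_2M$ random bits.

The exceptional terms do occur. For $M=3$, take $h_1(s,t)\in\{-1,0,1\}$ congruent to $t-s$ modulo $3$, and let the other $h_i$ vanish.

## 4. Examples of seeding schemes

Theorem 1 does not say whether a dependent scheme loses a noticeable amount of coverage. Call a sequence of schemes $\mu_n$ **asymptotically valid** if
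$$\sup_{\alpha\in[0,1]}\big(\mathrm{Err}_\alpha(\mu_n)-\alpha\big)\to0 .$$
The following statements are derived from our main theorem in Appendix D.

### 4.1 Exchangeable Seeds

These include a shared seed, draws from a common random pool, and seeds that are i.i.d. given a hidden state. The size $M$ may grow arbitrarily with $n$. Such schemes are asymptotically valid if and only if
$$\sup_{A,B\subseteq\Xi}\big|\mathrm{Cov}(\mathbf 1_A(\xi_1),\mathbf 1_B(\xi_2))\big|\to0 .$$

### 4.2 A Stationary Stream

Fix $M$ and read the seeds from a stationary sequence. This is asymptotically valid if and only if the empirical distribution of $\xi_2,\xi_4,\xi_6,\dots$ converges in probability to the uniform law.

In particular, for uniform $\xi_0$, the counter $\xi_i=\xi_0+i\bmod M$ is asymptotically valid **if and only if $M$ is odd**. Ergodicity is therefore insufficient. On the other hand, validity is possible even when each seed determines all the others.

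### 4.3 Rotating Seeds

Fix $M$ and advance the counter only once every $L$ runs:
$$\xi_i=\xi_0+\lfloor(i-1)/L\rfloor\bmod M,$$
where $L=L_n\le n$ is even. This is asymptotically valid **if and only if $L=o(\log n)$**.

## 5. General Necessary and Sufficient Condition: Equidistribution at Logarithmic Scale

**Definition 1** (Equidistribution at Logarithmic Scale). Let $\mathcal B_n$ be the set of $b\in[-1,1]^n$ with $|b_{i+2}-b_i|\le1/\log n$ for all $i\le n-2$. Put
$$\mathrm{Disc}(\mu)=\sup_{b\in\mathcal B_n,\ A\subseteq\Xi}\ \mathrm{Var}\Big(\frac1n\sum_{i=1}^nb_i\mathbf 1_A(\xi_i)\Big).$$
The schemes $\mu_n$ are *equidistributed at logarithmic scale* if $\mathrm{Disc}(\mu_n)\to0$.

This condition involves only the laws of pairs of seeds.

**Theorem 2** (Main theorem). *Let $\mu_n$ be seeding schemes on sets of size $M_n$. Suppose that $M_n$ is bounded or that every $\mu_n$ is exchangeable. The following are equivalent.*

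1. *The schemes are asymptotically valid.*
2. *$\limsup_n\mathrm{Err}_\alpha(\mu_n)\le\alpha$ for some $\alpha\in(0,1)$.*
3. *The schemes are equidistributed at logarithmic scale.*

*The implication $2\Rightarrow3$ holds for arbitrary schemes and arbitrary $M_n$, even if only i.i.d. data are allowed.*

To exploit dependent seeds, a learner must make run $i$ behave in a way matched to $\xi_i$. A single run has no information about $i$, since $Z^{(i)}$ has the same law for every $i$. Jointly, however, the runs can follow a pattern in $i$, up to a common factor that depends on the data. The next theorem identifies these patterns, and explains both the parity and the logarithm.

**Theorem 3** (Resolution of leave-one-out). *For every $\varepsilon>0$ there are $c,c'>0$ with the following properties.*

*(i) Let $Z$ be exchangeable, and let $f,g$ be real functions with $\mathbb Ef(Z)^2\le1$ and $\mathbb Eg(Z)^2\le1$. The profile $b_i=\mathbb E[f(Z)g(Z^{(i)})]$ satisfies*
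$$\sum_{i=1}^{n-2k}|b_{i+2k}-b_i|^2\le\varepsilon n\qquad\text{for all integers }1\le k\le c\log n .$$

*(ii) Let $n$ be large in terms of $\varepsilon$, and let $Z$ be i.i.d. uniform on $[0,1]$. For every $\varsigma\in\{1,-1\}$ and every $(1/\log n)$-Lipschitz $\beta:\mathbb R\to[-1,1]$, there is a random pair of functions $(f,g)$, independent of $Z$, such that $\mathbb Ef(Z)^2=1$, $g$ takes values in $\{-1,0,1\}$, and*
$$\big|\mathbb E[f(Z)g(Z^{(i)})]-c'\varsigma^i\beta(i)\big|\le2c'\varepsilon\qquad\text{for all }i .$$

The proof is in Appendix B. For (i), we delete two points and compare the two orders in which they can be reinserted. Hilbert's inequality then shows that shifting both positions by one costs only $O(1/\log n)$ in a suitable average. This leaves only the frequencies $\theta$ with $2\theta\approx0$ modulo $2\pi$. For (ii), the runs agree on noisy estimates of positions in the list, with error of order $\varepsilon\log n$. Appendix C deduces Theorem 2.

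## 6. Conclusion

For black-box learners, the independence condition of Sornwanee (2026) is necessary for exact validity, up to the terms in (1). Asymptotic validity is governed by a much weaker weighted law of large numbers.

We have not proved that this law suffices when the seeds are non-exchangeable and $M_n$ is unbounded. Our results also concern worst-case learners in Algorithm 1, where the test point comes last. A user who first shuffles all $n$ points, and ranks the test score at its new position, obtains validity under every scheme, because that position is uniform and independent of the scores.

## References

- Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2023). Conformal prediction beyond exchangeability. *Ann. Statist.* 51.
- Barber, R. F. and Ramdas, A. (2026). Monte Carlo testing: non-asymptotic guarantees without joint exchangeability. arXiv:2607.23010.
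- Bhattacharyya, A., Zhang, B., and Barber, R. F. (2026). Approximating full conformal prediction: distribution free guarantees via the tournament correction. arXiv:2605.29200.
- Bian, M. and Barber, R. F. (2023). Training-conditional coverage for distribution-free predictive inference. *Electron. J. Stat.* 17.
- Chan, T.-H. H., Shi, E., and Song, D. (2011). Private and continual release of statistics. *ACM Trans. Inf. Syst. Secur.* 14.
- Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. N. (2010). Differential privacy under continual observation. *STOC*.
- Goemans, M. X. and Williamson, D. P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42.
- Hemerik, J. and Goeman, J. (2018). Exact testing with random permutations. *TEST* 27.
- Mermin, N. D. and Wagner, H. (1966). Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. *Phys. Rev. Lett.* 17.
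- Montgomery, H. L. and Vaughan, R. C. (1974). Hilbert's inequality. *J. London Math. Soc.* (2) 8.
- Pitaevskii, L. and Stringari, S. (1991). Uncertainty principle, quantum fluctuations, and broken symmetries. *J. Low Temp. Phys.* 85.
- Ramdas, A., Barber, R. F., Candès, E. J., and Tibshirani, R. J. (2023). Permutation tests using arbitrary permutation distributions. *Sankhyā A* 85.
- Sornwanee, T. (2026). Full conformal prediction under stochastic non-conformity measure. arXiv:2606.28730.
- Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

## A. Exact validity

We prove Theorem 1. The implication $1\Rightarrow2$ is immediate.

### A.1 Sufficiency ($3\Rightarrow1$)

First let the seeds be independent. Swap $Z_i$ with $Z_{i+1}$, and $\xi_i$ with $\xi_{i+1}$. This exchanges $S_i$ and $S_{i+1}$. Every other run has its training list permuted, so the joint law of the other scores given $(Z,\xi_i,\xi_{i+1})$ is unchanged.

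It follows that the scores are exchangeable, and hence $\mathbb P(P\le\alpha)\le\alpha$. Since $P$ is symmetric in $S_1,\dots,S_N$, it also follows that
$$\mathbb P(P\le\alpha\mid\xi_i=s,\ \xi_{i+1}=t)$$
is symmetric in $(s,t)$ for $i\le N-1$. This function is therefore orthogonal to $h_i$. So the miscoverage under (1) equals that under independent seeds.

### A.2 Necessity ($2\Rightarrow3$)

For $I\subseteq\{1,\dots,n\}$, define
$$\Delta_I(t_I)=\mathbb E_\mu\prod_{i\in I}\big(\mathbf 1\{\xi_i=t_i\}-1/M\big).$$
Then $\mu(t)=\sum_IM^{|I|-n}\Delta_I(t_I)$. Each $\Delta_I$ sums to zero in each argument, and $\Delta_{\{i\}}=0$. We must show that $\Delta_{\{i,i+1\}}$ is antisymmetric for $i<N$, and that every other $\Delta_I$ with $|I|\ge2$ vanishes. Fix $I$ with $|I|\ge2$.

**A family of learners.** Take i.i.d. uniform data and replace the points by their ranks. Then $Z$ is a uniform arrangement of the labels $1,\dots,n$. For each label $a$, choose a function $f_a:\{0,1\}\to\mathbb R$, with disjoint ranges for different labels and with $f_a$ constant for $a\notin I$. For each arrangement $x$, choose a target $t_x\in\Xi$. Then
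$$T(x;s)=f_{x_n}(\mathbf 1\{s=t_x\})$$
is a learner. Let $\Phi$ be its miscoverage at level $k/n$, viewed as a function of the targets.

If the targets are i.i.d. uniform, the scores indexed by label are independent of $Z$ and have no ties. So $\Phi$ has mean $k/n$. By assumption $\Phi\le k/n$, and therefore $\Phi$ is constant.

**Isolating $\Delta_I$.** Write $\Phi=\frac1{n!}\sum_z\Phi_z$, where $\Phi_z$ is the miscoverage given $Z=z$. It depends only on the targets of $z^{(1)},\dots,z^{(n)}$. Let $e=(1,\dots,n)$ and abbreviate $t_a=t_{e^{(a)}}$. Center $\Phi$ successively in each variable $t_a$, $a\in I$. The result is zero.

This centering annihilates $\Phi_z$ unless every $e^{(a)}$, $a\in I$, is among the $z^{(i)}$. In that case, any pair of labels ordered differently by $z$ and $e$ contains all of $I$. Thus either $z=e$, or $I=\{a,a+1\}$ and $z$ is $e$ with these two labels swapped.

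The indicator that label $b$ has one of the $k$ largest scores is a multilinear polynomial $Q_b$ in the bits $y_a$ fed to $f_a$, $a\in I$. Let $\kappa_b$ be its coefficient of $\prod_{a\in I}y_a$. Only this monomial survives the centering, so
$$\begin{aligned}
\kappa_n\Delta_I&=0&&\text{if $I$ is not an adjacent pair},\\
\kappa_n\big(\Delta_I(s,t)+\Delta_I(t,s)\big)&=0&&\text{if }I=\{a,a+1\},\ a<N,\\
\kappa_n\Delta_I(s,t)+\kappa_N\Delta_I(t,s)&=0&&\text{if }I=\{N,n\}.
\end{aligned}$$

**The first two cases.** We need $\kappa_n\ne0$. Put $m=|I\setminus\{n\}|$ and $r=\min(k,m)-1$. Give each label $a\in I\setminus\{n\}$ a positive score when $y_a=1$, and a negative score otherwise. Among the other $N-m$ labels below $n$, give $k-1-r$ positive scores and the rest negative scores. Give label $n$ the score $0$, except that it receives the lowest score if $n\in I$ and $y_n=0$.

Then $Q_n=\mathbf 1\{\sum_{a\in I\setminus\{n\}}y_a\le r\}$, multiplied by $y_n$ if $n\in I$. Hence
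$$\kappa_n=\sum_{j=0}^r(-1)^{m-j}\binom mj=(-1)^{m-r}\binom{m-1}r\ne0 .$$

**The third case.** Suppose $k<N$. Of the labels $1,\dots,N-1$, put $k-1$ above all other scores, one at $0$, and the rest below all other scores. Let $f_N(1)=2$ and $f_n(1)=1$, and let $f_N(0)$ and $f_n(0)$ be negative. Then $Q_N=y_N$ and $Q_n=y_n(1-y_N)$, so $\kappa_N=0\ne\kappa_n$.

For $k=N$, negate the scores used for $k=1$. This replaces each $Q_b$ by $1-Q_b$. In both cases $\Delta_{\{N,n\}}=0$. ∎

## B. Resolution of leave-one-out

### B.1 Two insertions

Work in the complex space $L^2$ of the law of $Z$. Permutations of coordinates act unitarily on it. Fix $f$ with $\|f\|\le1$.

Let $\iota_i(u,a)$ be the list $u$ with $a$ inserted at position $i$. Define $w_i(u,a)=f(\iota_i(u,a))$ for $u\in\mathcal Z^{n-1}$. By exchangeability, the profile is $b_i=\mathbb E[w_i(Z)g(Z)]$.

For $i\ne j$ and $u\in\mathcal Z^{n-2}$, let $w_{ij}(u,a,a')$ be the value of $f$ on the list that has $a$ at position $i$, has $a'$ at position $j$, and is otherwise filled by $u$ in order. For $1\le i\le n-1$, define the unitaries
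$$(U_iF)(u,a,a')=F(\iota_i(u,a),a'),\qquad (V_iF)(u,a,a')=F(\iota_i(u,a'),a).$$
A later insertion pushes an earlier one to the right when it occurs at or before it. Hence
$$U_iw_j=\begin{cases}w_{ij},&i<j,\\ w_{i+1,j},&i\ge j,\end{cases}\qquad
V_jw_i=\begin{cases}w_{ij},&j<i,\\ w_{i,j+1},&j\ge i.\end{cases}\tag{2}$$

For complex sequences $p,q$, write $w(p)=\sum_ip_iw_i$, and define $U(p)$ and $V(p)$ in the same way. When the supports are disjoint, write $w(p,q)=\sum_{i,j}p_iq_jw_{ij}$. Let $\tau$ be the shift $(\tau p)_i=p_{i-1}$.

In the next two lemmas, $K\ge2$ and $I_1<\dots<I_K$ are disjoint intervals in $\{1,\dots,n-1\}$. Each sequence $p^r$ is supported on $I_r$ and has $\|p^r\|_1\le1$.

**Lemma 1** (Shifting a pair).
$$\Big\|\sum_{r<s}\frac{w(p^r,p^s)-w(\tau p^r,\tau p^s)}{s-r}\Big\|\le2\pi K .$$

*Proof.* By (2), the sum equals
$$\sum_{r\ne s}\frac{U(p^r)w(p^s)}{s-r}-\sum_{r\ne s}\frac{V(p^s)w(\tau p^r)}{s-r}.$$
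Indeed, for $r<s$ the two numerators are $w(p^r,p^s)$ and $w(\tau p^r,\tau p^s)$. For $r>s$, both equal $w(\tau p^r,p^s)$ and cancel.

Hilbert's inequality states that the matrix with entries $1/(s-r)$ and zero diagonal has operator norm at most $\pi$ (see Montgomery and Vaughan, 1974). It extends coordinatewise to Hilbert-space-valued vectors. For any unit vector $y$, it gives
$$\Big|\sum_{r\ne s}\frac{\langle w(p^s),U(p^r)^*y\rangle}{s-r}\Big|\le\pi K .$$
The second sum is bounded in the same way. ∎

**Lemma 2** (Pairs do not cancel). *Suppose that $\|w(p^r)\|\ge\gamma$ and $\|w(p^r)-w(p^s)\|\le2\eta$ for all $r,s$, and that $K\ge\gamma^{-4}$. Then every convex combination of the vectors $w(p^r,p^s)$, $r<s$, has norm at least $\sqrt{\gamma^4-1/K}-8\eta$.*

*Proof.* For $r<s$, (2) gives
$$w(p^r,p^s)=U(p^r)w(p^s)=V(\tau^{-1}p^s)w(p^r).$$
Both operators are contractions. Changing $s$ to $K$, and then $r$ to $1$, shows that every $w(p^r,p^s)$ is within $4\eta$ of $w(p^1,p^K)$. It remains to find one pair of large norm.

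Let $A_r$ be the contraction $F\mapsto\sum_ip^r_i\,F\circ\iota_i$, so that $A_rf=w(p^r)$. Put
$$Q_r=A_r^*A_r=\sum_{i,i'}p^r_i\,\overline{p^r_{i'}}\,E_{ii'},$$
where $E_{ii'}F$ evaluates $F$ after moving the entry at position $i'$ to position $i$. This move permutes only coordinates in $I_r$.

For $i,i'\in I_r$ and $j,j'\in I_s$ with $r<s$, the two moves commute, and $\langle w_{ij},w_{i'j'}\rangle=\langle E_{ii'}E_{jj'}f,f\rangle$. Consequently $\|w(p^r,p^s)\|^2=\langle Q_rf,Q_sf\rangle$, and
$$K+2\sum_{r<s}\|w(p^r,p^s)\|^2\ge\Big\|\sum_rQ_rf\Big\|^2\ge\Big(\sum_r\langle Q_rf,f\rangle\Big)^2\ge K^2\gamma^4 .$$
So some pair has squared norm at least $\gamma^4-1/K$. ∎

### B.2 Proof of Theorem 3(i)

It suffices to show that the sum is $o(n)$ along any sequence of instances with $n\to\infty$ and $1\le k=o(\log n)$. Set
$$\delta=(k\log n)^{-1/2},\qquad L=\big\lceil\sqrt{(\log n)/\delta}\,\big\rceil,\qquad m=\lfloor n^{1/4}\rfloor .$$
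Then $k\delta\to0$, $L\delta\to\infty$ and $L=o(\log n)$.

**Step 1: Frequencies.** Cut $\{1,\dots,n\}$ into consecutive blocks of length $m$, discarding the remainder. On each block, use the discrete Fourier transform to write $b=b^0+b^++b^-$. Here $b^\pm$ contains the frequencies in $\pm[\delta,\pi-\delta]$, and $b^0$ contains those within $\delta$ of $0$ or $\pi$. Since $|b_i|\le1$, each part has mean square at most $1$ on every block.

A cyclic shift by $2k$ changes $b^0$ by at most $2k\delta$ in root mean square. Only $o(n)$ pairs $(i,i+2k)$ fail to lie in one block. So it suffices to prove $\sum_i|b_i^\pm|^2=o(n)$.

Suppose instead that $\sum_i|b^+_i|^2\ge4\gamma n$ along a subsequence, for a fixed $\gamma>0$. The case of $b^-$ is identical. Put $p=\overline{b^+}$. By orthogonality, $\sum p_ib_i=\sum|b_i^+|^2$ on every block.

**Step 2: Choosing a scale.** Fix $\eta=\gamma^2/20$ and $R=\lceil2/(\gamma\eta^2)\rceil$, and put $K_0=\lfloor n^{1/(2R)}\rfloor$. Group the blocks into nested intervals of length $mK_0^t$, for levels $t=0,\dots,R$. Keep the level-$R$ intervals contained in $\{1,\dots,n-L\}$. They cover all but $o(n)$ indices.

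For an interval $I$ at any level, put $p^I=p\mathbf 1_I/|I|$, so that $\|p^I\|_1\le1$. Choose a covered index uniformly at random. Let $X_t=w(p^I)$, where $I$ is the level-$t$ interval containing it. Then $(X_t)$ is a reverse martingale with $\|X_t\|\le1$. Its increments are orthogonal, so for some $t<R$,
$$\mathbb E\|X_t-X_{t+1}\|^2\le1/R,\qquad\text{and hence}\qquad\mathbb P(\|X_t-X_{t+1}\|>\eta)\le\gamma/2 .$$
Pairing $X_t$ with $g$ gives $\mathbb E\|X_t\|\ge2\gamma$ for large $n$. Hence $\mathbb P(\|X_t\|\ge\gamma)\ge\gamma$.

Some interval at level $t+1$ therefore has $K\ge\gamma K_0/2$ children on which both $\|X_t\|\ge\gamma$ and $\|X_t-X_{t+1}\|\le\eta$. Their sequences $p^1,\dots,p^K$, in increasing order, satisfy Lemma 2. For large $n$, we also have $\log K\ge(\log n)/(3R)$.

Let $H=\sum_{r<s}(s-r)^{-1}\ge K(\log K-1)$, and define
$$Y_\ell=\frac1H\sum_{r<s}\frac{w(\tau^\ell p^r,\tau^\ell p^s)}{s-r},\qquad0\le\ell<L .$$
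Lemma 2 gives $\|Y_0\|\ge\gamma^2/2$ for large $n$. Applying Lemma 1 repeatedly gives
$$\max_{\ell<L}\|Y_\ell-Y_0\|\le\frac{2\pi L}{\log K-1}\to0 .\tag{3}$$

**Step 3: Averaging the shifts.** Let $q=p^B$ and $q'=p^{B'}$ for two blocks $B,B'$. Both have $\ell^2$ norm at most $m^{-1/2}$.

First shift them cyclically within their blocks. Averaging their tensor product over the simultaneous shifts $0,\dots,L-1$ multiplies its Fourier coefficient at $(\theta,\theta')$ by a number of modulus at most
$$\frac1{L\,|\sin((\theta+\theta')/2)|}\le\frac2{L\delta},$$
because $\theta$ and $\theta'$ both lie in $-[\delta,\pi-\delta]$. By Parseval and Cauchy–Schwarz, the averaged array has $\ell^1$ norm at most $2/(L\delta)$.

The ordinary and cyclic shifts of $q$ differ by at most $2\sqrt{L/m}$ in $\ell^1$, and likewise for $q'$. Thus
$$\Big\|\frac1L\sum_{\ell<L}\tau^\ell q\otimes\tau^\ell q'\Big\|_1\le\frac2{L\delta}+4\sqrt{L/m}\to0 .$$
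Each $p^r$ is an average of such sequences $q$, and $\|w_{ij}\|\le1$. It follows that $\|L^{-1}\sum_{\ell<L}Y_\ell\|\to0$. By (3), $\|Y_0\|\to0$, a contradiction. ∎

### B.3 Proof of Theorem 3(ii)

Split each data point into a fair bit, which says whether it is *marked*, and an independent uniform *key*. Let $h=\lceil\log_2(n+1)\rceil$. For a list $u$ of length at most $n$ and $0\le\ell<2^h$, let $m_\ell(u)$ count the unmarked entries preceded by exactly $\ell$ marked ones.

Let $\mathcal D$ be the family of dyadic subintervals of $\{0,\dots,2^h-1\}$. Each $\ell$ lies in $h+1$ of them. The prefix $\{0,\dots,\ell-1\}$ is the disjoint union of a family $\mathcal D_\ell$ of at most $h$ of them. For $y\in\mathbb R^{\mathcal D}$, put
$$x_\ell(y)=\ell+\sum_{J\in\mathcal D_\ell}y_J .$$
Let $\gamma_u$ be the Gaussian density on $\mathbb R^{\mathcal D}$ with mean $(\sum_{\ell\in J}m_\ell(u))_{J\in\mathcal D}$ and covariance $\varepsilon^2(h+1)$ times the identity. Define the unit vector
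$$\Psi_u(y)=\sqrt{\gamma_u(y)}\,\exp\Big(\sqrt{-1}\sum_\ell m_\ell(u)\arccos\beta(x_\ell(y))\Big)\in L^2(\mathbb R^{\mathcal D}).$$

Suppose that $z_i$ is unmarked and preceded by $\ell$ marked entries. Deleting it lowers $m_\ell$ by one and leaves the other counts unchanged. Exactly $h+1$ coordinates of the Gaussian mean move by one. Therefore
$$\operatorname{Re}\langle\Psi_z,\Psi_{z_{-i}}\rangle=e^{-1/(8\varepsilon^2)}\,\mathbb E\,\beta(x_\ell(Y)),\tag{4}$$
where $Y$ is Gaussian with the same covariance, centered halfway between the two means.

The mean of $x_\ell(Y)$ is the position of the last marked entry before $i$, or $0$ if there is none. Its standard deviation is at most $\varepsilon(h+1)$. Over the data, the expected distance from that position to $i$ is at most $2$. So, conditionally on $Z_i$ being unmarked, the average of $\beta(x_\ell(Y))$ differs from $\beta(i)$ by at most
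$$\frac{2+\varepsilon(h+1)}{\log n}\le2\varepsilon$$
for large $n$.

There are only finitely many distinct vectors $\Psi_u$. Let $(\zeta_u)$ be a centered Gaussian family, independent of $Z$, with covariance $\operatorname{Re}\langle\Psi_u,\Psi_{u'}\rangle$. Set
$$f(z)=\zeta_z,\qquad g(u,a)=\mathbf 1\{a\text{ is unmarked}\}\operatorname{sign}(\zeta_u).$$
Standard Gaussians with correlation $\rho$ satisfy $\mathbb E[\zeta\operatorname{sign}\zeta']=\rho\sqrt{2/\pi}$. Together with (4), this proves the case $\varsigma=1$, with $c'=e^{-1/(8\varepsilon^2)}/\sqrt{2\pi}$.

For $\varsigma=-1$, let $\operatorname{sgn}(z)$ be the sign of the permutation that sorts the keys of $z$. Multiply $f$ by $(-1)^n\operatorname{sgn}$ and $g$ by $\operatorname{sgn}$. Since $\operatorname{sgn}(z^{(i)})=(-1)^{n-i}\operatorname{sgn}(z)$, this multiplies the profile by $(-1)^i$. ∎

## C. Proof of the main theorem

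The implication $1\Rightarrow2$ is immediate.

### C.1 Sufficiency ($3\Rightarrow1$)

By exchangeability, it is enough to give a uniform bound when $Z$ is a uniformly random rearrangement of a fixed list. Fix $\varepsilon>0$ and assume $\alpha+\varepsilon\le1$, since otherwise (5) below is trivial. Let $t$ be the largest number with $\mathbb P(S_n\ge t)\ge\alpha+\varepsilon$, and put
$$\hat F=\frac1n\sum_i\mathbf 1\{S_i\ge t\}.$$

By invariance in distribution, $\mathbb P(S_i\ge t\mid Z)$ depends only on which point is held out. Hence $\mathbb E[\hat F\mid Z]=\mathbb P(S_n\ge t)\ge\alpha+\varepsilon$. Also $\mathbb P(S_n>t)\le\alpha+\varepsilon$, and $S_n\le t$ implies $P\ge\hat F$. Chebyshev's inequality gives
$$\mathbb P(P\le\alpha)\le\alpha+\varepsilon+\varepsilon^{-2}\,\mathbb E\,\mathrm{Var}(\hat F\mid Z).\tag{5}$$
It remains to show that this variance tends to zero uniformly.

**Exchangeable seeds.** The covariance of the empirical frequencies of two sets $A,B$ is at most $\mathrm{Disc}(\mu_n)$ in absolute value. Expanding it gives
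$$\frac{n-1}n\big|\mathrm{Cov}(\mathbf 1_A(\xi_1),\mathbf 1_B(\xi_2))\big|\le\mathrm{Disc}(\mu_n)+\frac1n .\tag{6}$$
Thus $\mathrm{Var}(\hat F\mid Z)\le\mathrm{Disc}(\mu_n)+2/n$.

**Bounded $M$.** Put $g_s=\mathbf 1\{T(\cdot\,;s)\ge t\}$. Then $\hat F-\mathbb E[\hat F\mid Z]=\sum_{s\in\Xi}D_s$, where
$$D_s=\frac1n\sum_ig_s(Z^{(i)})\big(\mathbf 1\{\xi_i=s\}-1/M\big).$$
It suffices to treat one $s$. We have $\mathbb ED_s^2=\operatorname{tr}(G\Gamma)/n^2$, where
$$G_{ij}=\mathbb E[g_s(Z^{(i)})g_s(Z^{(j)})],\qquad\Gamma_{ij}=\mathrm{Cov}(\mathbf 1\{\xi_i=s\},\mathbf 1\{\xi_j=s\}).$$
Both matrices are positive semidefinite with trace at most $n$.

Let $v_n$ be the supremum of $b^\top\Gamma b/n^2$ over all $s$ and all profiles $b$ as in Theorem 3(i). We claim that $v_n\to0$. Apply Theorem 3(i) with a tolerance $\eta>0$, taking $c\le1$, and put $L=\lfloor c\log n\rfloor$. Extend $b$ by zero and define
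$$b'_i=\frac1L\sum_{k=1}^Lb_{i+2k}.$$
Then $\|b-b'\|_2^2\le\eta n+2L$ and $|b'_{i+2}-b'_i|\le2/L$. For large $n$ we thus have $(c/3)b'\in\mathcal B_n$, and
$$\frac{\sqrt{b^\top\Gamma b}}n\le\frac3c\sqrt{\mathrm{Disc}(\mu_n)}+\sqrt{\eta+2L/n}.$$
Since $\eta$ is arbitrary, the claim follows.

If $e$ is a unit eigenvector of $G$ with eigenvalue $\lambda>0$, then $\sqrt\lambda\,e$ is a profile: take $g=g_s$ and $f(z)=\lambda^{-1/2}\sum_je_jg_s(z^{(j)})$. At most $1/\eta$ eigenvalues exceed $\eta n$, and each contributes at most $n^2v_n$ to $\operatorname{tr}(G\Gamma)$. The others contribute at most $\eta n\operatorname{tr}\Gamma$ in total. Hence
$$\mathbb ED_s^2\le v_n/\eta+\eta$$
for every $\eta>0$, as required. ∎

### C.2 Necessity ($2\Rightarrow3$)

Fix $\alpha\in(0,1)$. Suppose that $\mathrm{Disc}(\mu_n)>64\varepsilon^2$ along a subsequence, witnessed by $b$ and $A$. Put $\varphi=\mathbf 1_A-|A|/M$.

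**Matching the seeds.** Interpolate the even and the odd entries of $b$ linearly, extend them by constants, and take their half-sum and half-difference. This gives $b_i=\beta_+(i)+(-1)^i\beta_-(i)$, where both $\beta_\pm$ are admissible in Theorem 3(ii). For one of the two terms,
$$\Big\|\frac1n\sum_i\varsigma^i\beta(i)\varphi(\xi_i)\Big\|_{L^2}\ge4\varepsilon .$$

Take $(f,g)$ from Theorem 3(ii), independently of the seeds. Cauchy–Schwarz against $f(Z)$, conditionally on the seeds, gives
$$\Big\|\frac1n\sum_ig(Z^{(i)})\varphi(\xi_i)\Big\|_{L^2}\ge4c'\varepsilon-2c'\varepsilon .$$
For large $n$ we can therefore fix a realization of $g$ such that
$$D=\frac1N\sum_{i=1}^Ng(Z^{(i)})\varphi(\xi_i)\qquad\text{satisfies}\qquad\mathbb ED^2\ge(c'\varepsilon)^2 .$$

**The learner.** Give each data point $a$ four further independent coordinates, which $g$ ignores: a fair sign $\sigma_a$, a Bernoulli$(1-\alpha)$ bit $C_a$, and uniforms $U_a,V_a$ on $[0,1]$.

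Let $k=\lfloor M/2\rfloor$. For $\lambda\in\{-1,0,1\}$, the numbers $\frac kM(1+\lambda\varphi(s))$, $s\in\Xi$, lie in $[0,1]$ and sum to $k$. This vector is a convex combination of indicators of $k$-element sets. So there is a $k$-element set $B(\lambda,V_a)\subseteq\Xi$ with these inclusion probabilities. Define
$$T(u,a;s)=\begin{cases}0,&\text{if }C_a=1\text{ and }s\in B\big(\sigma_{u_N}g(u,a),V_a\big),\\ U_a,&\text{otherwise.}\end{cases}$$
Because $|B|$ is constant, the law of $T$ under a uniform seed does not depend on $u$. Thus $T$ is a learner.

**Its miscoverage.** Condition on the seeds and on all data coordinates except $C,U,V$. The scores are then independent, with $\mathbb P(S_i>1-x)=a_ix$ for $x\in[0,1]$, for some $a_i\in[\alpha,1]$.

Put $q=(1-\alpha)k/M$, which lies in $[(1-\alpha)/3,\,1/2)$. The last training point is $Z_n$ in runs $1,\dots,N$, and is $Z_N$ in run $n$. Therefore
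$$\bar a:=\frac1N\sum_{i=1}^Na_i=1-q-q\,\sigma_{Z_n}D,\qquad a_n=1-q-q\,\sigma_{Z_N}\,g(Z)\varphi(\xi_n).$$

Take $x=\alpha/\bar a-n^{-1/4}$. By Chebyshev's inequality, at most $\alpha n-1$ of $S_1,\dots,S_N$ exceed $1-x$, with conditional probability $1-o(1)$ uniformly. On that event, $S_n>1-x$ implies $P\le\alpha$. Hence
$$\mathbb P(P\le\alpha)\ge\alpha\,\mathbb E[a_n/\bar a]-o(1).$$
Averaging over the independent signs $\sigma_{Z_N}$ and $\sigma_{Z_n}$ gives
$$\mathbb E\frac{a_n}{\bar a}=\mathbb E\,\frac1{1-q^2D^2/(1-q)^2}\ge1+\Big(\frac{(1-\alpha)c'\varepsilon}3\Big)^2 .$$
So $\limsup_n\mathrm{Err}_\alpha(\mu_n)>\alpha$. The data are i.i.d., and neither a bound on $M_n$ nor exchangeability of the seeds was used. ∎

## D. Verification of the examples

By Theorem 2, we only need to decide when $\mathrm{Disc}(\mu_n)\to0$.

### D.1 Exchangeable seeds

One direction is (6). The other follows by expanding the variance in Definition 1.

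### D.2 A stationary stream

For necessity, let $b$ be the indicator of the even indices.

For sufficiency, cut each parity class into windows of $L$ consecutive terms. On each window, any $b\in\mathcal B_n$ is within $L/\log n$ of a constant in $[-1,1]$. By stationarity,
$$\sqrt{\mathrm{Disc}(\mu_n)}\le\max_A\ \mathrm{Var}\Big(\frac1L\sum_{k=1}^L\mathbf 1_A(\xi_{2k})\Big)^{1/2}+\frac L{\log n}+\frac{2L}n .$$
Let $n\to\infty$ and then $L\to\infty$.

For the counter, steps of size $2$ visit every residue modulo $M$ exactly when $M$ is odd.

### D.3 Rotating seeds

Within each period of $LM$ runs, each parity class takes every seed value equally often. Hence
$$\sqrt{\mathrm{Disc}(\mu_n)}\le\frac{LM}{\log n}+\frac{LM}n,$$
which tends to zero if $L=o(\log n)$.

Suppose instead that $L\ge c\log n$ along a subsequence, with $0<c\le1$. Let $E$ be the set of integers $i$ for which $M$ divides $\lfloor(i-1)/L\rfloor$, and put
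$$b_i=\frac c{2L}\operatorname{dist}(i,\mathbb Z\setminus E).$$
Then $b\in\mathcal B_n$, and its mean $\bar b$ is at least $c/(16M)$. For $A=\{0\}$, the weighted average in Definition 1 equals $\bar b\,\mathbf 1\{\xi_0=0\}$. Its variance stays bounded away from zero. ∎
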